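\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[cm]{fullpage}

\newcommand{\Keywords}[1]{\par\noindent{\small{\em Keywords\/}: #1}}
\newcommand{\fy}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\Rd}{\mathbb{R}}
\newcommand{\Zd}{\mathbb{Z}}
\newcommand{\Un}{\mathbf{1}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\hH}{\widehat{H}}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\Mean}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{proposition}{\sc Proposition}[section]
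\newtheorem{lemma}{\sc Lemma}[section]
\numberwithin{equation}{section}

\begin{document}
\title{A note on necessary and sufficient conditions for a class of estimators of the Hurst index of fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimators of the Hurst index obtained by averaging a measurable function $h$ over the ratios of consecutive second order increments of fractional Brownian motion. Square integrability of $h$ with respect to the Cauchy law is shown to be equivalent to strong consistency, and also equivalent to asymptotic normality. We further give necessary and sufficient conditions on $h$ for almost sure rates of convergence, up to and including the best possible rate.
\Keywords{fractional Brownian motion, Hurst index, increment ratio, strong consistency, central limit theorem, necessary and sufficient conditions}
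\end{abstract}

\section{Introduction}

This note determines exactly when the ratio estimators of Kubilius and Skorniakov \cite{KS} work. These estimators of the Hurst index of fractional Brownian motion (fBm) average a measurable function $h$ over the ratios of consecutive second order increments on the grid $\{i/n\}$. The main result of \cite{KS} asserts strong consistency and asymptotic normality for square integrable $h$. We prove that square integrability and the two conclusions are all equivalent, and we characterize the functions $h$ that achieve a prescribed almost sure rate. No smoothness of $h$ and no regularity of its tails is assumed.

Two points of the arXiv version of \cite{KS} are repaired on the way. First, the Cauchy law of a ratio has a scale factor which is missing there. Second, strong consistency is deduced there from the ergodic theorem. However, self-similarity identifies the ratios with a stationary sequence only for one $n$ at a time, so that argument gives convergence in probability. The difference matters: the argument applies to every integrable $h$, whereas we show that convergence fails with probability one unless $h$ is square integrable.

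The closest other work is due to Bardet and Surgailis. In \cite{BS11} they proved a strong law and a central limit theorem for the increment ratio statistic, which corresponds to one bounded $h$, for a wide class of Gaussian processes. Their moment bounds in \cite{BS13} lead to strong laws under higher moments. Tudor \cite{Tudor} obtained Hsu--Robbins type asymptotics for Hermite variations of fBm. Laws of the iterated logarithm such as \cite{APP} concern partial sums of one stationary sequence and do not apply to changing grids. None of these papers gives necessary conditions on $h$.

The conditions we find are those known for arrays of \emph{independent} identically distributed variables, due to Hsu and Robbins \cite{HR}, Erd\H{o}s \cite{Erdos}, Baum and Katz \cite{BK}, and Qi \cite{Qi}. There necessity comes from the second Borel--Cantelli lemma and symmetrization. Here all rows are computed from one trajectory, and different rows remain correlated in the limit. Moreover, a large term can be cancelled by its neighbour: for $h(x)=\ln\abs{x}$ the sum telescopes. The main new ingredients are a bound for the joint law of ratios on two grids (Lemma \ref{l:pairs}) and a bound on the amount of cancellation, valid for every $h$ (Lemma \ref{l:cancel}).

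Section \ref{s:results} states the results and section \ref{s:examples} applies them to three choices of $h$. Section \ref{s:proofs} lists the known facts that we use and then gives the proof.

\section{Main result}\label{s:results}

\subsection{Statement}
Let $B$ be an fBm with Hurst index $H\in(0;1)$. One trajectory is sampled at the points $i/n$, $0\le i\le n$. For a Borel function $h:\Rd\to\Rd$ put
\[
d_{n,i}=B_{\frac{i+1}{n}}-2B_{\frac in}+B_{\frac{i-1}{n}},\qquad
r_{n,i}=\frac{d_{n,i+1}}{d_{n,i}},\qquad
\bar h_n=\frac1{n-2}\sum_{i=1}^{n-2}h(r_{n,i}).
\]
Let $K$ be a standard Cauchy random variable and let $\nu$ be its law. For $x\in(0;1)$ define
\[
\rho(x)=\frac{4^{x+1}-9^x-7}{2(4-4^x)},\qquad
\Lambda(x)=\Mean h\Big(\rho(x)+\sqrt{1-\rho^2(x)}\,K\Big).
\]
If $\Mean\abs{h(K)}<\infty$, then $\Lambda$ is smooth, as one sees by differentiating the Cauchy density, and $\Mean\bar h_n=\Lambda(H)$. Our standing assumption serves to define the estimator:
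\begin{itemize}
\item[(A)] $\Mean\abs{h(K)}<\infty$, and $H$ lies in an open interval $\calI\subset(0;1)$ on which $\Lambda'$ does not vanish.
\end{itemize}
Let $\fy$ be the inverse of $\Lambda|_{\calI}$, extended continuously to $\Rd$ by constants, and set $\hH_n=\fy(\bar h_n)$.

Let $R(t)=(B_{t+2}-2B_{t+1}+B_t)/(B_{t+1}-2B_t+B_{t-1})$, where $B$ is extended to an fBm on $\Rd$. When $\Mean h^2(K)<\infty$, put
\begin{equation}\label{e:sigma}
\sigma^2=\sum_{j\in\Zd}\cov\big(h(R(0)),h(R(j))\big),\qquad
\sigma_0^2=\int_\Rd\cov\big(h(R(0)),h(R(t))\big)\dd t,\qquad
\tau^2=\sigma^2-\sigma_0^2 .
\end{equation}
We shall see that under (A) these three numbers are finite and strictly positive.

\begin{proposition}\label{p:main}
Under {\rm(A)} the following are equivalent:
\begin{itemize}
\item[(i)] $\Mean h^2(K)<\infty$;
\item[(ii)] $\hH_n\to H$ a.s.;
\item[(iii)] $\sqrt n(\hH_n-H)$ converges in distribution.
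\end{itemize}
If they hold, the limit in (iii) is $N(0;\sigma^2/\Lambda'(H)^2)$. If they fail, then $\hH_n\to H$ in probability, but
\[
\Prob(\hH_n\to H)=0\qquad\text{and}\qquad\sqrt n\,\abs{\hH_n-H}\to\infty\ \text{ in probability.}
\]
\end{proposition}

Apart from the corrected centering, the implication (i)$\Rightarrow$(iii) is that of \cite{KS}, where it is derived from \cite{Arcones}. The next statement shows what higher moments give.

\begin{proposition}\label{p:rates}
Assume {\rm(A)}.
\begin{itemize}
\item[(i)] Let $0<\gamma<1/2$. If $\Mean\abs{h(K)}^{2/(1-\gamma)}<\infty$, then $n^\gamma(\hH_n-H)\to0$ a.s. Otherwise this sequence is a.s. unbounded.
\item[(ii)] If $\Mean\big[h^4(K)/\ln^2(\e+\abs{h(K)})\big]<\infty$, then a.s. the sequence
$\Lambda'(H)\sqrt{n/(2\ln n)}\,(\hH_n-H)$
is bounded and its set of limit points is $[-\tau;\tau]$. Otherwise it is a.s. unbounded.
\end{itemize}
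\end{proposition}

All the almost sure assertions above are cases of one test, which also covers sparser sample sizes. We say that an increasing sequence of positive integers $(n_k)$ has \emph{type} $\alpha\in[0;1]$ if, for some $c,C>0$ and all large $k$,
\begin{equation}\label{e:type}
ck^{\alpha-1}\le\ln(n_{k+1}/n_k)\le Ck^{\alpha-1}.
\end{equation}
Thus $n_k=k$ has type $0$, $n_k=2^k$ has type $1$, and $\lfloor\exp(k^\alpha)\rfloor$ (for large $k$) has type $\alpha\in(0;1)$. Put
\begin{equation}\label{e:calpha}
c_\alpha=\begin{cases}\sigma_0\sqrt\alpha+\tau\sqrt{1-\alpha},&\text{if }\alpha\sigma^2<\sigma_0^2,\\
\sigma,&\text{if }\alpha\sigma^2\ge\sigma_0^2.\end{cases}
\end{equation}

\begin{proposition}\label{p:test}
Assume {\rm(A)} and let $(n_k)$ have type $\alpha$.
\begin{itemize}
\item[(i)] $\Prob(\hH_{n_k}\to H)$ equals $1$ if $\sum_kn_k\Prob(\abs{h(K)}>n_k)<\infty$, and equals $0$ otherwise.
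\item[(ii)] Let $\Mean h^2(K)<\infty$. Let $(b_k)$ be positive and nondecreasing, with $b_k=o(\sqrt{n_k})$ and $\sqrt{2\ln k}/b_k\to\kappa\in[0;\infty)$. If
\[
\sum_kn_k\Prob\big(\abs{h(K)}>b_k\sqrt{n_k}\big)<\infty,
\]
then a.s. the sequence $\Lambda'(H)\sqrt{n_k}\,(\hH_{n_k}-H)/b_k$ is bounded and its set of limit points is $[-\kappa c_\alpha;\kappa c_\alpha]$. If the series diverges, this sequence is a.s. unbounded.
\end{itemize}
\end{proposition}

\section{Concrete examples}\label{s:examples}
The first two examples are those of \cite{KS}. The third exhibits every regime of section \ref{s:results}. Observe that
\[
\rho(x)=-2+\frac{\ln9}{2\ln4}\cdot\frac{\int_x^19^u\dd u}{\int_x^14^u\dd u}.
\]
The last fraction is a weighted mean of the increasing function $(9/4)^u$ over $[x;1]$, so $\rho'>0$. Hence (A) holds with $\calI=(0;1)$ whenever $\Lambda$ has a positive derivative as a function of $\rho$.

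\medskip\emph{Example 1.} For $h(x)=\sin x$ the Cauchy characteristic function gives $\Lambda=\e^{-\sqrt{1-\rho^2}}\sin\rho$, which replaces the value $\e^{-1}\sin\rho$ of \cite{KS}. Its derivative in $\rho$ is $\e^{-\sqrt{1-\rho^2}}\big(\cos\rho+\rho\sin\rho/\sqrt{1-\rho^2}\big)>0$. All our moment conditions hold because $h$ is bounded.

\medskip\emph{Example 2.} For $h(x)=\abs{1+x}/(1+\abs x)$, the formula of \cite{BS11} and differentiation give
\[
\Lambda=\frac1\pi\arccos(-\rho)+\frac1\pi\sqrt{\frac{1+\rho}{1-\rho}}\,\ln\frac2{1+\rho},\qquad
\frac{\mathrm d\Lambda}{\mathrm d\rho}=\frac{\ln(2/(1+\rho))}{\pi(1-\rho)\sqrt{1-\rho^2}}>0 .
\]
So the increment ratio estimator satisfies, almost surely,
\[
\limsup_{n\to\infty}\sqrt{\frac n{2\ln n}}\,\abs{\hH_n-H}=\frac\tau{\Lambda'(H)},\qquad
\limsup_{k\to\infty}\sqrt{\frac{2^k}{2\ln k}}\,\abs{\hH_{2^k}-H}=\frac\sigma{\Lambda'(H)}.
\]

\medskip\emph{Example 3.} Let $h(x)=\sgn(x)\abs x^\beta$ with $0<\beta<1$. The Poisson integral of $h$ in the upper half-plane is $-\operatorname{Im}(-\ii z)^\beta/\sin(\pi\beta/2)$. Taking $z=\rho+\ii\sqrt{1-\rho^2}$ we get
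$\Lambda=\sin(\beta\arcsin\rho)/\sin(\pi\beta/2)$, so (A) holds. For every $\beta$ the estimator is consistent in probability, and strongly consistent along $n=2^k$. Along all $n$ there are three regimes.
\begin{itemize}
\item If $\beta\le1/4$, the exact almost sure rate is $\sqrt{\ln n/n}$.
\item If $1/4<\beta<1/2$, the estimator is asymptotically normal, and $n^\gamma(\hH_n-H)\to0$ a.s. exactly when $\gamma<1-2\beta$.
\item If $\beta\ge1/2$, then almost surely $\hH_n$ does not converge to $H$.
\end{itemize}

\section{Auxiliary facts and the proof}\label{s:proofs}
The letters $c,C$ denote positive constants which may change from line to line and do not depend on the running indices.

\subsection{Auxiliary facts}

\subsubsection{Properties of the fBm}
For $s>0$ and $t\in\Rd$ let
\[
Y(s,t)=\frac{B_{t+s}-2B_t+B_{t-s}}{s^H\sqrt{4-4^H}},\qquad Z(s,t)=\big(Y(s,t),Y(s,t+s)\big).
\]
Write $X_{n,i}=Y(1/n,i/n)$, $Z_{n,i}=(X_{n,i},X_{n,i+1})$, $X_i=Y(1,i)$, $Z_i=(X_i,X_{i+1})$ and $R_i=X_{i+1}/X_i$. The time points at which $B$ enters such a variable are called its \emph{nodes}.
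\begin{itemize}
\item For each fixed $n$, $(X_{n,i})_i$ has the law of the stationary sequence $(X_i)$. Here $X_i\sim N(0;1)$ and $\Mean X_0X_1=\rho=\rho(H)$. The variable $X_1-\rho X_0$ is independent of $X_0$ and has variance $1-\rho^2$. Hence $R_0$ is distributed as $\rho+\sqrt{1-\rho^2}K$, and its law lies between $c\nu$ and $C\nu$.
\item If $\sum_lu_l=0$, the spectral representation of $B$ gives, with a constant $C_H>0$,
\begin{equation}\label{e:spec}
\Var\sum_lu_lB_{t_l}=C_H\int_\Rd\Big|\sum_lu_l\e^{\ii\lambda t_l}\Big|^2\abs\lambda^{-1-2H}\dd\lambda .
\end{equation}
So any finite family of distinct $X_i$ is nondegenerate. Also, $Y(1,\cdot)$ has a bounded continuous spectral density $\mathfrak s(\lambda)$ proportional to $\sin^4(\lambda/2)\abs\lambda^{-1-2H}$.
\item The covariance $\Mean Y(1,0)Y(s,t)$ is a constant times $s^{-H}$ times a fourth order difference of $\abs t^{2H}$ with steps $1,1,s,s$. For $s\le1$ and $\abs t\ge4$ its modulus is thus at most $Cs^{2-H}\abs t^{2H-4}$. Consequently, for $s\le1$ and $n\le m$,
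\begin{equation}\label{e:decay}
\abs{\Mean Y(1,0)Y(s,t)}\le C(1+\abs t)^{-2},\qquad\abs{\Mean X_{n,i}X_{m,j}}\le C(1+\abs{i-jn/m})^{-2}.
\end{equation}
\item A stationary Gaussian sequence whose covariances tend to zero is mixing. This applies to $(X_i)$.
\end{itemize}

\subsubsection{Functions of Gaussian vectors}
For Borel $g:\Rd^2\to\Rd$ write $\|g\|^2=\Mean g^2(Z_0)$ and $S_n(g)=\sum_{i=1}^{n-2}g(Z_{n,i})$. The maximal correlation between two jointly Gaussian vectors is attained by linear functions \cite{KR}. By \eqref{e:decay} it follows that
\begin{equation}\label{e:var}
\abs{\cov(g(Z(1,0)),g(Z(s,t)))}\le C\|g\|^2(1+\abs t)^{-2}\quad(s\le1),\qquad\Var S_n(g)\le Cn\|g\|^2 .
\end{equation}
Define $\sigma^2(g)$, $\sigma_0^2(g)$, $\tau^2(g)$ and $c_\alpha(g)$ by \eqref{e:sigma} and \eqref{e:calpha}, with $g(Z(1,t))$ in place of $h(R(t))$. By \eqref{e:var} the first three are $\|\cdot\|$-continuous quadratic forms.

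We use the following case of Theorem 1(i) of Chen, Dafnis and Paouris \cite{CDP}. For scalar stationary sequences such inequalities go back to \cite{KLS}.

\begin{theorem}\label{t:holder}
Let $V_1,\dots,V_N$ be centered jointly Gaussian vectors, with block covariance matrix $(T_{ij})\le p\,\mathrm{diag}(T_{11},\dots,T_{NN})$, where $p\ge1$. Then $\Mean\prod_ig_i(V_i)\le\prod_i(\Mean g_i^p(V_i))^{1/p}$ for all measurable $g_i\ge0$.
\end{theorem}

By \eqref{e:decay}, $\Var\sum_iu_i\cdot Z_i\le C\sum_i\abs{u_i}^2$, and $Z_0$ is nondegenerate. So there is $p=p(H)\ge1$ such that
\begin{equation}\label{e:holder}
\Mean\e^{S_n(g)/p}\le\big(\Mean\e^{g(Z_0)}\big)^{(n-2)/p}\qquad\text{for all }n\text{ and }g.
\end{equation}

For centered $F,F'$ in a finite sum of Wiener chaoses of $B$, let $\Gamma(F,F')=\langle\mathsf DF,-\mathsf{DL}^{-1}F'\rangle$, where $\mathsf D$ is the Malliavin derivative and $\mathsf L$ the Ornstein--Uhlenbeck generator. The following facts can be found in Chapter 2 of \cite{NP}. The form $\Gamma$ is bilinear and $\Mean\Gamma(F,F')=\Mean FF'$. For multiple integrals with symmetric kernels, the product formula gives
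\begin{equation}\label{e:product}
\Gamma(I_q(w),I_{q'}(w'))=q\sum_{r=1}^{\min(q,q')}(r-1)!\binom{q-1}{r-1}\binom{q'-1}{r-1}I_{q+q'-2r}(w\,\widetilde\otimes_r\,w'),
\end{equation}
where $\widetilde\otimes_r$ is the symmetrized contraction. On a fixed finite sum of chaoses the $L^2$ and $L^8$ norms are equivalent. Finally, we need an identity of Nourdin, Peccati and Viens (\cite{NPV}, proof of Theorem 3.1).

\begin{theorem}\label{t:path}
Let $F=(F_1,\dots,F_N)$ be centered, with components in a finite sum of chaoses. Let $G$ be a centered Gaussian vector independent of $F$. If $\Phi\in C^2(\Rd^N)$ has bounded second derivatives, then
\[
\Mean\Phi(F)-\Mean\Phi(G)=\frac12\int_0^1\sum_{k,l}\Mean\Big[\partial_{kl}\Phi\big(\sqrt tF+\sqrt{1-t}\,G\big)\big(\Gamma(F_k,F_l)-\Mean G_kG_l\big)\Big]\dd t .
\]
\end{theorem}

\subsection{Proof}

\subsubsection{Reductions}
We treat the two parts of Proposition \ref{p:test} together. Put $a_k=n_k$ in case (i) and $a_k=b_k\sqrt{n_k}$ in case (ii), and let
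\[
\Psi(x)=1+\sum_{k:\,a_k<x}n_k .
\]
In both cases the series in question converges if and only if $\Mean\Psi(\abs{h(K)})<\infty$. We claim that for some $D\ge1$
\begin{equation}\label{e:doubling}
\Psi(3x)\le D\,\Psi(x),\qquad x\ge0 .
\end{equation}
It suffices to consider large $x$. Let $k$ and $l$ be the largest indices with $a_k<x$ and $a_l<3x$. Since $a_j/\sqrt{n_j}$ is nondecreasing and $a_l<3a_{k+1}$, we have $n_l\le9n_{k+1}\le Cn_k$. By \eqref{e:type}, $\sum_{k\le j<l}j^{\alpha-1}\le C$. This gives first $l\le Ck$ and then $l-k\le Ck^{1-\alpha}$. Hence $\Psi(3x)-\Psi(x)\le Ck^{1-\alpha}n_k$. On the other hand, $n_j\ge cn_k$ for $k-k^{1-\alpha}/2\le j\le k$, so $\Psi(x)\ge ck^{1-\alpha}n_k$. This proves \eqref{e:doubling}.

It follows that the random variables $\xi$ with $\Mean\Psi(\abs\xi)<\infty$ form a vector space, which contains every variable with finite moments of all orders. We may therefore subtract a constant from $h$, and we assume from now on that $\Lambda(H)=0$. Put
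\[
f(x,y)=h(y/x),\qquad S_n=S_n(f)=(n-2)\bar h_n,\qquad Q(t)=\Prob(\abs{h(K)}>t).
\]
The function $\fy$ is monotone and $\fy'(0)=1/\Lambda'(H)$, so
\begin{equation}\label{e:delta}
\fy(y)-H=\frac y{\Lambda'(H)}+o(y)\quad(y\to0),\qquad\abs{\fy(y)-H}\ge c\min(1,\abs y)\quad(y\in\Rd).
\end{equation}
Thus it is enough to study $S_n$. The $L^1$ ergodic theorem for $(h(R_i))$ gives
\begin{equation}\label{e:L1}
\Mean\abs{S_n}=o(n).
\end{equation}

\subsubsection{Joint laws of the ratios}
The first lemma is a form of Pitt's local nondeterminism \cite{Pitt}, with the usual Fourier proof.

\begin{lemma}\label{l:lnd}
Let $t_l$ be finitely many distinct points and $\sum_lu_l=0$. Suppose that each $t_l$ with $l\in J$ is at distance at least $\delta$ from all the other points. Then $\Var\sum_lu_lB_{t_l}\ge c\,\delta^{2H}\sum_{l\in J}u_l^2$, where $c$ depends only on $H$.
\end{lemma}

\begin{proof}
By scaling let $\delta=1$. Fix a smooth $\psi_0$ supported in $(-1/2;1/2)$ with $\psi_0(0)=1$, and put $\psi=\sum_{l\in J}u_l\psi_0(\cdot-t_l)$. Then
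\[
\sum_{l\in J}u_l^2=\sum_lu_l\psi(t_l)=\frac1{2\pi}\int\hat\psi(\lambda)\sum_lu_l\e^{\ii\lambda t_l}\dd\lambda,\qquad
\int\abs{\hat\psi(\lambda)}^2\abs\lambda^{1+2H}\dd\lambda\le C\int\big(\psi^2+(\psi'')^2\big)\le C\sum_{l\in J}u_l^2 .
\]
Apply the Cauchy--Schwarz inequality and \eqref{e:spec}.
\end{proof}

The coefficients of $u\cdot Z_{m,j}$ at its four nodes are $m^H(4-4^H)^{-1/2}$ times $u_1$, $u_2-2u_1$, $u_1-2u_2$, $u_2$. Any two of these linear forms are linearly independent. Let $\calG$ be generated by finitely many second order increments. Suppose that two nodes of $Z_{m,j}$ are at distance at least $\delta/m$ from all nodes of those increments, where $\delta\le1$. Lemma \ref{l:lnd}, applied to $u\cdot Z_{m,j}-\Mean(u\cdot Z_{m,j}\mid\calG)$, then bounds the conditional covariance matrix:
\begin{equation}\label{e:twonodes}
\cov(Z_{m,j}\mid\calG)\ge c\,\delta^{2H}\,\Id .
\end{equation}

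\begin{lemma}\label{l:density}
Let $V=(V_1,V_2)$ be Gaussian with mean $M$ and covariance matrix between $\delta^2\Id$ and $2\,\Id$. Then $\Prob(V_2/V_1\in A)\le C\delta^{-1}(1+\abs M)\,\nu(A)$ for all Borel sets $A$, with an absolute constant $C$.
\end{lemma}

\begin{proof}
Fix $x$ and let $U=V_2-xV_1\sim N(\mu;v^2)$, so that $v\ge\delta\sqrt{1+x^2}$. Writing $p_V,p_U$ for the densities, the density of $V_2/V_1$ at $x$ is
\[
\int\abs z\,p_V(z,xz)\dd z=p_U(0)\Mean\big(\abs{V_1}\bigm|U=0\big)=\frac{\e^{-\mu^2/(2v^2)}}{\sqrt{2\pi}\,v}\cdot\frac{\Mean(\abs V\mid U=0)}{\sqrt{1+x^2}} .
\]
Given $U=0$, the vector $V$ has mean $M-\mu\cov(V,U)/v^2$ and covariance at most $2\,\Id$. Since $\abs{\cov(V,U)}\le\sqrt2v$, we get $\Mean(\abs V\mid U=0)\le\abs M+\sqrt2\abs\mu/v+2$. The density is therefore at most $C\delta^{-1}(1+\abs M)/(1+x^2)$.
\end{proof}

Suppose that $\calG$ is generated by variables jointly Gaussian with $Z_{n,i}$ and that $\cov(Z_{n,i}\mid\calG)\ge c\,\Id$. The conditional mean $M$ satisfies $\Mean\abs M^2\le2$. So Lemma \ref{l:density} and the Cauchy--Schwarz inequality give
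\begin{equation}\label{e:cond}
\Prob(\{r_{n,i}\in A\}\cap G)\le C\nu(A)\Prob(G)^{1/2},\qquad G\in\calG .
\end{equation}

\begin{lemma}\label{l:pairs}
{\rm(a)} For all $n<m$, all $i,j$ and all Borel sets $A,A'$,
\[
\Prob(r_{n,i}\in A,\ r_{m,j}\in A')\le Cn^H\nu(A)\nu(A').
\]
{\rm(b)} For every $\eps>0$ there is $L$ with the following property. If $n\le m$ and $\abs{i-jn/m}\ge L$, then
$\Prob(E\cap E')\le(1+\eps)\Prob(E)\Prob(E')$
for all events $E$ determined by $(r_{n,i-1},r_{n,i},r_{n,i+1})$ and $E'$ determined by $(r_{m,j-1},r_{m,j},r_{m,j+1})$.
\end{lemma}

\begin{proof}
(a) Of two consecutive points of $m^{-1}\Zd$ at most one lies in $n^{-1}\Zd$. Hence two nodes of $Z_{m,j}$ lie outside $n^{-1}\Zd$, and their distance from it is at least $1/(nm)$. By \eqref{e:twonodes}, $\cov(Z_{m,j}\mid Z_{n,i})\ge cn^{-2H}\Id$. Also $\abs{\Mean(Z_{m,j}\mid Z_{n,i})}\le C\abs{Z_{n,i}}$. By Lemma \ref{l:density} the probability is at most
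\[
Cn^H\nu(A')\Mean\big[(1+\abs{Z_0})\Un_A(R_0)\big]\le Cn^H\nu(A')\int_{\Rd^2}(1+\abs z)\e^{-\abs z^2/4}\Un_A(z_2/z_1)\dd z .
\]
In polar coordinates the last integral is seen to be a constant multiple of $\nu(A)$.

(b) Let $\Sigma$ be the covariance matrix of $(X_{n,i-1},\dots,X_{n,i+2},X_{m,j-1},\dots,X_{m,j+2})$. Let $\Sigma_0$ be obtained by setting its two off-diagonal $4\times4$ blocks to zero. This is a fixed nondegenerate matrix. Given $\eta\in(0;1)$, \eqref{e:decay} yields $(1-\eta)\Sigma_0\le\Sigma\le(1+\eta)\Sigma_0$ when $L$ is large. The density of $N(0;\Sigma)$ is then at most $\big(\frac{1+\eta}{1-\eta}\big)^4$ times that of $N(0;(1+\eta)\Sigma_0)$. Ratios do not depend on scale, so the latter law gives $E\cap E'$ the probability $\Prob(E)\Prob(E')$.
\end{proof}

\subsubsection{Cancellation between neighbouring terms}

\begin{lemma}\label{l:cancel}
For every $\theta>0$ there are $c>0$ and, for all large $t$, Borel sets $A(t)\subset\{\abs h>3t\}$ such that
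\[
\nu(A(t))\ge Q(3t)-\theta Q(t),\qquad
\Prob\big(R_0\in A(t),\ \abs{h(R_{-1})}\le t,\ \abs{h(R_1)}\le t\big)\ge c\,\nu(A(t)).
\]
\end{lemma}

\begin{proof}
The density of $(X_{-1},X_0,X_1,X_2)$ dominates a constant multiple of that of $N(0;\lambda\Id)$, where $\lambda>0$ is the least eigenvalue of its covariance matrix. Since ratios do not depend on scale, we may assume that the four variables are independent and standard normal. Write $(X_0,X_1)=\xi(\cos\omega,\sin\omega)$, with $\omega$ uniform on $(-\pi/2;\pi/2)$ and $\xi$ independent of $\omega$ with density $\abs z\e^{-z^2/2}/2$. Then
\[
R_0=\tan\omega,\qquad R_{-1}=U\cos\omega,\qquad1/R_1=U'\sin\omega,\qquad\text{where }(U,U')=(\xi/X_{-1},\,\xi/X_2).
\]
The pair $(U,U')$ is independent of $\omega$, and its density is continuous and positive on $(0;\infty)^2$.

Let $L=\max(2,8\pi/\theta)$, and let $V$ be uniform on $[L;2L]$ and independent of $\omega$. Put $T=\{\abs h>t\}$ and $T'=\{x\ne0:1/x\in T\}$. Then $\nu(T)=\nu(T')=Q(t)$. Call a value of $\omega$ \emph{bad} if
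\[
\Prob(V\cos\omega\in T\mid\omega)>\tfrac12\qquad\text{or}\qquad\Prob(V\sin\omega\in T'\mid\omega)>\tfrac12 .
\]
If $\cos\omega>1/(2L)$, then $V\cos\omega$ is conditionally uniform on a subinterval of $[-2L;2L]$ of length at least $1/2$. The first conditional probability is then at most $2\pi(1+4L^2)Q(t)$, which is below $1/2$ for large $t$. So the first alternative forces $\abs{V\cos\omega}\le1$. On $[-1;1]$ the unconditional density of $V\cos\omega$ is at most $\frac2\pi(L^2-1)^{-1/2}\le1/L$, while the density of $\nu$ is at least $1/(2\pi)$. By Markov's inequality, the first alternative has probability at most
\[
2\Prob\big(V\cos\omega\in T\cap[-1;1]\big)\le4\pi Q(t)/L .
\]
The same argument, with $\abs{\sin\omega}$ and $T'$, gives the same bound for the second alternative. Thus $\omega$ is bad with probability at most $\theta Q(t)$.

Let $A(t)$ be the set of $x$ such that $\abs{h(x)}>3t$ and $\arctan x$ is not bad. The first assertion follows, since $\tan\omega$ has law $\nu$. The law of $(U,U')$ dominates a constant $c_L>0$ times the uniform law on $[L;2L]^2$. So, given a value of $\omega$ which is not bad, the event $\{R_{-1}\notin T,\ R_1\notin T\}$ has probability at least $c_L/4$. This is the second assertion.
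\end{proof}

\subsubsection{Necessity for almost sure convergence}

\begin{lemma}\label{l:diverge}
If $\Mean\Psi(\abs{h(K)})=\infty$, then in both cases $\limsup_k\abs{S_{n_k}}/a_k=\infty$ a.s.
\end{lemma}

\begin{proof}
Fix $M\ge1$. Apply Lemma \ref{l:cancel} with $\theta=1/(2D)$, and for large $k$ put $t_k=Ma_k$, $A_k=A(t_k)$ and $\nu_k=\nu(A_k)$.

We first check that $\sum_kn_k\nu_k=\infty$. The function $\Psi_N=\min(\Psi,1+\sum_{k\le N}n_k)$ also satisfies \eqref{e:doubling}, and $1+\sum_{k\le N}n_kQ(ua_k)=\Mean\Psi_N(\abs{h(K)}/u)$ for $u>0$. Therefore
\[
\sum_{k\le N}n_k\big(Q(3t_k)-\theta Q(t_k)\big)\ge\frac12\Mean\Psi_N\Big(\frac{\abs{h(K)}}{3M}\Big)-1 .
\]
The right side tends to infinity by monotone convergence and \eqref{e:doubling}, which proves the claim.

For $2\le i\le n_k-3$ define
\begin{align*}
E_{k,i}&=\big\{r_{n_k,i}\in A_k,\ \abs{h(r_{n_k,i-1})}\le t_k,\ \abs{h(r_{n_k,i+1})}\le t_k\big\},\\
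E^*_{k,i}&=E_{k,i}\cap\Big\{\Big|\sum_{j=1}^{i-2}h(r_{n_k,j})\Big|\le\frac{t_k}4\Big\}\cap\Big\{\Big|\sum_{j=i+2}^{n_k-2}h(r_{n_k,j})\Big|\le\frac{t_k}4\Big\}.
\end{align*}
Then $\Prob(E_{k,i})\ge c\nu_k$, and $\abs{S_{n_k}}>t_k/2$ on $E^*_{k,i}$. The first sum does not involve the last two nodes of $Z_{n_k,i}$, and the second does not involve the first two. Applying \eqref{e:twonodes} and \eqref{e:cond} to each sum separately, we get
\[
\Prob(E_{k,i}\setminus E^*_{k,i})\le C\nu_k\max_{n\le n_k}\Prob(\abs{S_n}>t_k/4)^{1/2}=o(\nu_k)
\]
uniformly in $i$. The last step uses \eqref{e:L1} in case (i), and \eqref{e:var} together with $b_k\to\infty$ in case (ii).

Let $\mathcal N$ and $\mathcal N^*$ count the events $E_{k,i}$ and $E^*_{k,i}$ that occur with $k_1\le k\le k_2$. For fixed $k_1$ we have $\Mean\mathcal N\to\infty$ as $k_2\to\infty$. Fix $\eps\in(0;1)$ and take $L$ from Lemma \ref{l:pairs}(b). For large $k_1$ we have $\Mean\mathcal N^*\ge(1-\eps)\Mean\mathcal N$. We split the terms $\Prob(E_{k,i}\cap E_{l,j})$, $k\le l$, of $\Mean\mathcal N^2$ into three groups.
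\begin{itemize}
\item If $\abs{i-jn_k/n_l}\ge L$, the term is at most $(1+\eps)\Prob(E_{k,i})\Prob(E_{l,j})$.
\item The remaining terms with $k=l$ add up to at most $(2L+1)\Mean\mathcal N$.
\item For given $k<l$ at most $(2L+1)n_l$ terms remain. By Lemma \ref{l:pairs}(a) their sum is at most $C(2L+1)\,n_k^{H-1}(n_k\nu_k)(n_l\nu_l)$.
\end{itemize}
Consequently
\[
\Mean\mathcal N^2\le\big(1+\eps+C(2L+1)n_{k_1}^{H-1}\big)(\Mean\mathcal N)^2+(2L+1)\Mean\mathcal N .
\]
Since $\mathcal N^*\le\mathcal N$, the Cauchy--Schwarz inequality gives $\Prob(\mathcal N^*>0)\ge(\Mean\mathcal N^*)^2/\Mean\mathcal N^2$. Let $k_2\to\infty$ and then $k_1\to\infty$. Because $H<1$, we obtain
\[
\Prob\big(\abs{S_{n_k}}>Ma_k/2\text{ for infinitely many }k\big)\ge(1-\eps)^2/(1+\eps).
\]
As $\eps$ and $M$ are arbitrary, the lemma follows.
\end{proof}

\subsubsection{Necessity for the central limit theorem}

\begin{lemma}\label{l:noclt}
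If $\Mean h^2(K)=\infty$, then $\abs{S_n}/\sqrt n\to\infty$ in probability.
\end{lemma}

\begin{proof}
Only the law of each $S_n$ matters, so let $S_n=\sum_{i=1}^{n-2}h(R_i)$. By Lemma \ref{l:lnd} there is $\eps>0$ such that $\Var\sum_iu_iX_i\ge\eps^2\sum_l(u_{l-1}-2u_l+u_{l+1})^2$ for all finitely supported $(u_i)$. We may therefore write
\[
X_i=X_i^0+\eps(\zeta_{i-1}-2\zeta_i+\zeta_{i+1}),
\]
where the $\zeta_l$ are independent standard normal variables and $X^0$ is an independent stationary Gaussian sequence. The covariances of $X^0$ tend to zero, so $(X^0,\zeta)$ is mixing.

Call $\zeta_{5j},\zeta_{5j+1}$, $j\in\Zd$, the \emph{free} variables. Let $\calF$ be generated by $X^0$ and the remaining $\zeta_l$. The ratio $R_i$ involves only $\zeta_{i-1},\dots,\zeta_{i+2}$. So the only free variables in the block $(R_i)_{\abs{i-5j}\le2}$ are $\zeta_{5j}$ and $\zeta_{5j+1}$, and these blocks are independent given $\calF$. Put $T_j=\sum_{\abs{i-5j}\le2}h(R_i)$. Define $T_j'$ in the same way, with the free variables replaced by independent copies.

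We claim that $\Mean(T_0-T_0')^2=\infty$. Given $\calF$ and the copies, $Z_0$ is a translate of $\eps(\zeta_1-2\zeta_0,\,\zeta_0-2\zeta_1)$, which is nondegenerate. It is also nondegenerate given $Z_2$, and given $Z_{-2}$. Hence \eqref{e:cond} applies to $R_0$ and each of the events $\{\abs{T_0'}>t/4\}$ and $\{\abs{h(R_{\pm2})}>t/4\}$, whose probabilities tend to zero. Removing these three events from the event in Lemma \ref{l:cancel}, taken with $\theta=1/18$, we get for all $t\ge t_0$
\[
\Prob(\abs{T_0-T_0'}>t/4)\ge c\,\nu(A(t))\ge c\big(Q(3t)-Q(t)/18\big).
\]
Now $\int_{t_0}^Nt\,(Q(3t)-Q(t)/18)\dd t\ge\frac1{18}\int_0^NtQ(t)\dd t-C\to\infty$ as $N\to\infty$. This proves the claim.

Fix $u\ne0$ and $M>0$, and put $v_j=\Mean\big[(T_j-T_j')^2\Un_{\{\abs{T_j-T_j'}\le M\}}\bigm|\calF\big]$. The sum $S_n$ contains the complete blocks $1\le j\le J=\lfloor(n-4)/5\rfloor$. Since $\cos x\le1-x^2/4$ for $\abs x\le1$, conditional independence gives, for $n\ge u^2M^2$,
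\[
\big|\Mean\e^{\ii uS_n/\sqrt n}\big|^2\le\Mean\prod_{j=1}^J\Mean\Big[\cos\frac{u(T_j-T_j')}{\sqrt n}\Bigm|\calF\Big]\le\Mean\exp\Big(-\frac{u^2}{4n}\sum_{j=1}^Jv_j\Big).
\]
The sequence $(v_j)$ is stationary and ergodic, so the right side tends to $\exp(-u^2\Mean v_0/20)$. Letting $M\to\infty$ shows that $\Mean\e^{\ii uS_n/\sqrt n}\to0$ for every $u\ne0$. Integration in $u$ against the standard normal density gives $\Mean\exp(-S_n^2/(2n))\to0$, which is the assertion.
\end{proof}

\subsubsection{Sufficiency}
The next proof is a truncation argument in the style of Fuk and Nagaev \cite{FN}, with \eqref{e:holder} in place of independence.

\begin{lemma}\label{l:upper}
Let $\Mean g(Z_0)=0$ and $\Mean\Psi(\abs{g(Z_0)})<\infty$. In case (i), $S_{n_k}(g)/a_k\to0$ a.s. In case (ii), if $\|g\|<\infty$, then $\limsup_k\abs{S_{n_k}(g)}/a_k\le C_0\kappa\|g\|$ a.s., where $C_0$ does not depend on $g$.
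\end{lemma}

\begin{proof}
Inside expectations we write $g$ for $g(Z_0)$. Fix $q>2$ with $3^q>D$. By \eqref{e:doubling},
\[
\sum_kn_k\min(1,x/a_k)^q\le\Psi(x)+\sum_{j\ge0}3^{-jq}\Psi(3^{j+1}x)\le C\Psi(x).
\]
Fix $\eps>0$ and put
\[
y_k=\frac{\eps a_k}{2p},\qquad g_k=g\Un_{\{\abs g\le y_k\}},\qquad u_k=n_k\Mean\min(1,\abs g/y_k)^q,\qquad\ell_k=-\ln\max(u_k,k^{-2}).
\]
Then $\sum u_k<\infty$, and hence $\sum\e^{-\ell_k}<\infty$. As $n_k\Prob(\abs g>y_k)\le u_k$, almost surely $S_{n_k}(g)=S_{n_k}(g_k)$ for all large $k$.

For $\abs z\le\ell$ we have $\e^z\le1+z+\e^qz^2+\e^\ell\abs{z/\ell}^q$. For $z\le q$ this follows from Taylor's formula, and for $z>q$ from the monotonicity of $\e^z/z^q$. Take $\ell=\ell_k$ and $z=\ell_kg_k/y_k$, with $k$ large. Since $\e^{\ell_k}u_k\le1$,
\[
n_k\ln\Mean\e^{\ell_kg_k/y_k}\le\ell_k\beta_k+1,\qquad\text{where }\ \beta_k=\frac{n_k\abs{\Mean g_k}}{y_k}+\e^q\ell_k\frac{n_k\Mean g_k^2}{y_k^2}.
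\]
Markov's inequality and \eqref{e:holder} now give
\[
\Prob(S_{n_k}(g_k)>\eps a_k)\le\exp(-2\ell_k+\ell_k\beta_k+1).
\]
The same holds for $-g$. So $\limsup\abs{S_{n_k}(g)}/a_k\le\eps$ a.s., provided that $\limsup\beta_k<1$.

In case (i) the first term of $\beta_k$ is at most $(2p/\eps)\Mean\abs g\Un_{\{\abs g>y_k\}}\to0$. For the second term, H\"older's inequality gives
\[
n_k\Mean g_k^2/y_k^2\le\big(n_k\Mean\abs g/y_k\big)^{\frac{q-2}{q-1}}u_k^{\frac1{q-1}}\le C\e^{-\ell_k/(q-1)} .
\]
As $\ell_k\to\infty$, we have $\beta_k\to0$ for every $\eps$.

In case (ii) the first term is at most $n_k\|g\|^2/y_k^2\to0$. Since $\ell_k\le2\ln k$, the upper limit of the second is at most $4p^2\e^q\kappa^2\|g\|^2/\eps^2$. So we may take $C_0=2p\e^{q/2}$.
\end{proof}

\subsubsection{The constant in the best rate}
Lemma \ref{l:upper} reduces the computation of the constant to polynomials. In the next two lemmas $g$ is a fixed polynomial with $g(-z)=g(z)$ and $\Mean g(Z_0)=0$. We put $W_n=S_n(g)/\sqrt n$, and $\sigma,\sigma_0,\tau,c_\alpha$ refer to $g$. The averaging of a periodic function in part (a) below was used for the signed cubic variation by Burdzy, Nualart and Swanson \cite{BNS}.

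\begin{lemma}\label{l:cov}
{\rm(a)} $\Mean W_n^2\to\sigma^2$. If $m>n\to\infty$, then $\Mean W_nW_m\to\sigma_0^2$ when $m/n\to1$, and $\Mean W_nW_m\to0$ when $m/n\to\infty$. Moreover, $\sigma_0^2\ge0$ and $\tau^2\ge0$.

{\rm(b)} $\Mean\abs{\Gamma(W_n,W_m)-\Mean W_nW_m}^8\le C\min(n,m)^{-4}$.
\end{lemma}

\begin{proof}
Identify the underlying Hilbert space $\mathfrak H$ with the Gaussian space of $B$. Then $W_n$ is a finite sum $\sum_{q\ge2}I_q(w_{n,q})$. Each $w_{n,q}$ is a linear combination, with coefficients independent of $n$, of the tensors
\[
n^{-1/2}\sum_{i=1}^{n-2}e_i^\delta,\qquad e_i^\delta=X_{n,i+\delta_1}\otimes\dots\otimes X_{n,i+\delta_q},\qquad\delta\in\{0,1\}^q .
\]
For any $q\ge1$ and $\delta$, the Gram matrix of $(e_i^\delta)_i$ has entries $(\Mean X_iX_j)^q$. By \eqref{e:decay} its norm is bounded, so
\begin{equation}\label{e:bessel}
\Big\|\sum_iu_ie_i^\delta\Big\|^2\le C\sum_iu_i^2,\qquad\sum_i\langle e_i^\delta,v\rangle^2\le C\|v\|^2 .
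\end{equation}

(b) By \eqref{e:bessel}, $\|w_{n,q}\|\le C$. For $1\le r<q$, split each $e_i^\delta$ into its first $r$ and last $q-r$ factors. The two bounds in \eqref{e:bessel} show that $w_{n,q}$, viewed as an operator from $\mathfrak H^{\otimes r}$ to $\mathfrak H^{\otimes(q-r)}$, has norm at most $Cn^{-1/2}$. Hence $\|w_{n,q}\otimes_rw_{m,q'}\|\le C\min(n,m)^{-1/2}$ unless $r=q=q'$. The excluded terms of \eqref{e:product} are nonrandom. So $\Var\Gamma(W_n,W_m)\le C/\min(n,m)$, and the equivalence of norms gives (b).

(a) Let $n\le m$. Every inner product between two of the above elementary tensors is a product of at least two correlations. Using \eqref{e:bessel} with $q=1$ on the finer grid,
\[
\abs{\Mean W_nW_m}\le\frac C{\sqrt{nm}}\sum_{i<n}\sum_{j<m}(\Mean X_{n,i}X_{m,j})^2\le C\sqrt{n/m}.
\]
This settles the case $m/n\to\infty$. Next put $\Theta(s,t)=\sum_{i\in\Zd}\Mean g(Z(1,i))g(Z(s,t))$. By \eqref{e:var}, $\Theta$ is continuous on $[1/2;1]\times\Rd$. It is $1$-periodic in $t$, with $\Theta(1,0)=\sigma^2$ and $\int_0^1\Theta(1,t)\dd t=\sigma_0^2$. For $s=n/m\in[1/2;1]$, self-similarity and \eqref{e:var} give
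\[
\Mean W_nW_m=\frac1{\sqrt{nm}}\sum_{j=1}^m\Theta(s,js)+O\Big(\frac{\ln n}n\Big).
\]
For $m=n$ this tends to $\sigma^2$. For $m>n$ the points $js$ modulo $1$ run equally often through the multiples of $\gcd(n,m)/m$, and $\gcd(n,m)/m\le1-s$. As $s\to1$ we thus have Riemann sums, which converge to $\sigma_0^2$.

Finally, $\Mean(W_n-W_{n+1})^2\to2\tau^2$, and for each $l$ the variance of $(W_{n+1}+\dots+W_{n+l})/l$ tends to $\sigma_0^2+\tau^2/l$. So $\tau^2$ and $\sigma_0^2$ are nonnegative.
\end{proof}

The Gaussian model in the next proof is a two-level version of Derrida's generalized random energy model \cite{Derrida}, which explains the form of $c_\alpha$. The comparison by means of a smooth maximum follows \cite{NPV} and \cite{Koike}.

\begin{lemma}\label{l:poly}
Almost surely $W_{n_k}/\sqrt{2\ln k}$ is bounded and its set of limit points is $[-c_\alpha;c_\alpha]$.
\end{lemma}

\begin{proof}
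\emph{Upper bound.} Let $F_j$ be a finite linear combination of variables $W_n$ with $n\ge cj$, whose coefficients have absolute sum at most $2$. We claim that
\begin{equation}\label{e:claim}
\Mean F_j^2\to v^2,\ v\ge0\qquad\Longrightarrow\qquad\limsup_j\abs{F_j}/\sqrt{2\ln j}\le v\quad\text{a.s.}
\end{equation}
Take a convex $\chi\in C^2(\Rd)$ with bounded $\chi''$, such that $\chi=0$ on $(-\infty;0]$ and $\chi(1)=1$. Let $\eps>0$, $w=v^2+2\eps$ and $G\sim N(0;w)$. For large $j$, Lemma \ref{l:cov}(b) gives
\[
\Mean(\Gamma(F_j,F_j)-w)_+\le\eps^{-7}\Mean\abs{\Gamma(F_j,F_j)-\Mean F_j^2}^8\le Cj^{-4}.
\]
Since $0\le\chi''\le C$ and $\chi(z)\le Cz_+^2$, Theorem \ref{t:path} yields, for $x\ge0$,
\[
\Prob(\pm F_j>x+1)\le\Mean\chi(\pm F_j-x)\le\Mean\chi(G-x)+Cj^{-4}\le C\e^{-x^2/(2w)}+Cj^{-4}.
\]
With $x^2=2w(1+\eps)\ln j$ this is summable, and \eqref{e:claim} follows.

The choice $F_k=W_{n_k}$ bounds the upper limit by $\sigma$. It remains to treat the case $\alpha\sigma^2<\sigma_0^2$, in which $\alpha<1$. Fix $\gamma\in(\alpha;1)$ and $\lambda\in[0;1]$. Let $j(k)=\lfloor k^\gamma\rfloor$, and let $\overline W_j$ be the average of the $W_{n_k}$ with $j(k)=j$. The number of terms in $\overline W_{j(k)}$ is of order $k^{1-\gamma}\to\infty$. By \eqref{e:type}, the ratio of any two of their sample sizes is $1+O(k^{\alpha-\gamma})$. So Lemma \ref{l:cov}(a) gives
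\[
\Mean\overline W_j^{\,2}\to\sigma_0^2,\qquad\Mean\big(W_{n_k}-\lambda\overline W_{j(k)}\big)^2\to\tau^2+(1-\lambda)^2\sigma_0^2 .
\]
Apply \eqref{e:claim} to both sequences, use $\ln j(k)\sim\gamma\ln k$, and let $\gamma\downarrow\alpha$. We obtain
\[
\limsup_k\frac{\abs{W_{n_k}}}{\sqrt{2\ln k}}\le\lambda\sigma_0\sqrt\alpha+\sqrt{\tau^2+(1-\lambda)^2\sigma_0^2}\quad\text{a.s.}
\]
Since $\alpha\tau^2<(1-\alpha)\sigma_0^2$, we may choose $\lambda$ with $(1-\lambda)\sigma_0=\tau\sqrt{\alpha/(1-\alpha)}$. The right side then equals $c_\alpha$.

\emph{Limit points.} Let $x^2+y^2<1$, with $x=0$ or $x^2<\alpha$. The closure of the set of the resulting numbers $z=\sigma_0x+\tau y$ is a symmetric interval. It contains $c_\alpha$, as one sees by letting $(x,y)$ approach $(\sqrt\alpha,\sqrt{1-\alpha})$ or $(\sigma_0,\tau)/\sigma$, according to the case in \eqref{e:calpha} (for $\sigma=0$ this is trivial). So it suffices to show that each such $z$ is a.s. a limit point.

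For large $N$ put
\[
b=\sqrt{2\ln N},\qquad m=\lceil N^{1-\alpha}/\ln N\rceil,\qquad\Delta=\lceil N^{1-\alpha}\ln N\rceil,\qquad J=\max(1,\lfloor N/\Delta\rfloor).
\]
Then $J=N^{\alpha+o(1)}$ and $m=N^{1-\alpha+o(1)}$. Below, $k$ runs over the indices $N+j\Delta+l$ with $0\le j<J$ and $0\le l<m$. They all lie in $[N;2N)$. By \eqref{e:type}, the ratio of the larger to the smaller of two sample sizes tends uniformly to $1$ if they have the same $j$, and to $\infty$ otherwise. Let $G_k=\sigma_0\xi_j+\tau\eta_k$, where all $\xi_j,\eta_k$ are standard normal, independent of each other and of $B$. By Lemma \ref{l:cov},
\begin{equation}\label{e:close}
\Mean\max_{k,k'}\abs{\Gamma(W_{n_k},W_{n_{k'}})-\Mean G_kG_{k'}}\le o(1)+C(N^2\cdot N^{-4})^{1/8}\to0 .
\end{equation}

Fix $\eps>0$. The probability $p_N$ of $\abs{\xi_j/b-x}<\eps$ is at least $N^{-x^2-o(1)}$, and tends to $1$ if $x=0$. In either case $(1-p_N)/(Jp_N)\to0$. By Chebyshev's inequality, with probability tending to one at least $Jp_N/2$ values of $j$ have this property. They carry at least $N^{1-x^2-o(1)}$ indices $k$. Each of these satisfies $\abs{\eta_k/b-y}<\eps$ independently, with probability at least $N^{-y^2-o(1)}$. As $x^2+y^2<1$, with probability tending to one some index satisfies both inequalities. Hence $\Mean\max_k\psi(G_k/b)\to1$ for every smooth compactly supported $\psi:\Rd\to[0;1]$ equal to $1$ near $z$.

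For $L>0$ define
\[
\Phi(w)=\frac1{Lb^2}\ln\sum_k\exp\big(Lb^2\psi(w_k/b)\big).
\]
Then $0\le\Phi(w)-\max_k\psi(w_k/b)\le1/(2L)$. Differentiation gives $\sum_{k,k'}\abs{\partial_{kk'}\Phi}\le b^{-2}\sup\abs{\psi''}+2L\sup\abs{\psi'}^2$. By Theorem \ref{t:path} and \eqref{e:close}, $\Mean\Phi((W_{n_k})_k)-\Mean\Phi(G)\to0$. Since $L$ is arbitrary, $\Mean\max_k\psi(W_{n_k}/b)\to1$.

So, with probability tending to one, $W_{n_k}/b$ lies in the support of $\psi$ for some $k\in[N;2N)$. Almost surely this happens for infinitely many $N$. The support can be taken arbitrarily close to $z$, and $\sqrt{2\ln k}/b\to1$. Thus $z$ is a.s. a limit point.
\end{proof}

\begin{lemma}\label{l:positive}
If $\Mean h^2(K)<\infty$, then $\sigma_0^2(f)>0$ and $\tau^2(f)>0$.
\end{lemma}

\begin{proof}
The function $f$ is even and centered. Both quadratic forms are additive over its chaos components, and nonnegative on each by Lemma \ref{l:cov}(a). So it suffices to consider the second component
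\[
f_2(x,y)=\beta_0(x^2-1)+2\beta_1(xy-\rho)+\beta_2(y^2-1).
\]
Let $\phi_r$ be the centered bivariate normal density with unit variances and correlation $r$. At $r=\rho$ the function $\partial_r\ln\phi_r$ belongs to the second chaos. Hence at that point $\partial_r\int f\phi_r=\partial_r\int f_2\phi_r=2\beta_1$. Thus $\Lambda'(H)=2\beta_1\rho'(H)$, and $\beta_1\ne0$ by (A).

By Wick's formula, the process $f_2(Z(1,t))$ has the continuous spectral density
\[
\mathfrak s_2(\omega)=2\int_\Rd\big|\beta_0+\beta_1(\e^{\ii\lambda}+\e^{\ii(\omega-\lambda)})+\beta_2\e^{\ii\omega}\big|^2\,\mathfrak s(\lambda)\,\mathfrak s(\omega-\lambda)\dd\lambda .
\]
At $\omega=2\pi l$, $l\in\Zd$, the first factor is $(\beta_0+\beta_2+2\beta_1\cos\lambda)^2$, so $\mathfrak s_2(2\pi l)>0$. The numbers $2\pi\mathfrak s_2(2\pi l)$ are the Fourier coefficients of the continuous function $\Theta(1,\cdot)$ built from $f_2$. By Fej\'er's theorem they add up to $\Theta(1,0)$. Therefore $\sigma_0^2(f_2)=2\pi\mathfrak s_2(0)>0$ and $\tau^2(f_2)=2\pi\sum_{l\ne0}\mathfrak s_2(2\pi l)>0$.
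\end{proof}

\subsubsection{Completion of the proof}
When $\Mean h^2(K)<\infty$, let $f^{(M)}$ be the sum of the chaos components of $f$ of order at most $M$. It is an even centered polynomial, and $\|f-f^{(M)}\|\to0$.

\medskip\emph{Proposition \ref{p:test}.} Both assertions about a divergent series follow from Lemma \ref{l:diverge} and \eqref{e:delta}, using $\sqrt{n_k}/b_k\to\infty$ in case (ii). Suppose that the series converges. In case (i) apply Lemma \ref{l:upper} to $f$. In case (ii), Lemma \ref{l:poly} shows that a.s. $S_{n_k}(f^{(M)})/a_k$ is bounded, with limit set $[-\kappa c_\alpha(f^{(M)});\kappa c_\alpha(f^{(M)})]$. Lemma \ref{l:upper} applies to $f-f^{(M)}$ and gives
\[
\limsup_k\abs{S_{n_k}-S_{n_k}(f^{(M)})}/a_k\le C_0\kappa\|f-f^{(M)}\|\quad\text{a.s.}
\]
The constant $c_\alpha$ is a continuous function of $(\sigma_0,\tau)$. Let $M\to\infty$ and use \eqref{e:delta}.

\medskip\emph{Proposition \ref{p:main}.} For $n_k=a_k=k$ the function $\Psi(x)$ is of order $x^2$. So Proposition \ref{p:test}(i) shows that $\Prob(\hH_n\to H)$ is $1$ if $\Mean h^2(K)<\infty$ and $0$ otherwise. Convergence in probability always holds, by \eqref{e:L1}.

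Let $\Mean h^2(K)<\infty$. Theorem \ref{t:path} with $\Phi(w)=\cos uw$ and $\Phi(w)=\sin uw$, together with Lemma \ref{l:cov}, shows that $S_n(f^{(M)})/\sqrt n$ converges in law to $N(0;\sigma^2(f^{(M)}))$. By \eqref{e:var} this extends to $f$, and \eqref{e:delta} gives (iii) with the stated limit. If $\Mean h^2(K)=\infty$, then $\sqrt n\abs{\hH_n-H}\to\infty$ in probability, by Lemma \ref{l:noclt} and \eqref{e:delta}.

\medskip\emph{Proposition \ref{p:rates}.} If $\Mean h^2(K)=\infty$, both moment conditions fail. Both sequences are then a.s. unbounded, because a.s. $\hH_n\not\to H$. Otherwise apply Proposition \ref{p:test}(ii) with $n_k=k$, for which $c_0=\tau$. The choice $b_k=k^{1/2-\gamma}$ gives $\kappa=0$ and $\Psi(x)$ of order $x^{2/(1-\gamma)}$. The choice $b_k=\sqrt{2\ln k}$, $k\ge2$, gives $\kappa=1$ and $\Psi(x)$ of order $x^4/\ln^2x$. \qed

\end{document}
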